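\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\sumW}{W_+}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{LP Formulations for the Least Core Value\\
of Weighted Voting Games with Size Subcubic in the Largest Weight
and Logarithmic in the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tanaka and Matsui gave a linear program of size $O(n\sumW)$ for the least core of a weighted voting game with $n$ players and total (integer) weight $\sumW$. In terms of the largest weight $U$, this is $O(n^2U)$. We construct, for every such game, a linear program of size $\tO(U^{5/2})$, where $\tO$ hides a power of $\log U$ and one factor $\log n$. Its optimal value is the least core value. Its optimal solutions give exactly those vectors in the least core that pay equal amounts to players of equal weight. The size is always $O(n\sumW)$. It is $\tO(U^2)$ if the relative quota is bounded away from $0$ and $1$, or if the weights are pairwise distinct. The exponent $2$ is optimal among shortest path formulations that read the players in a fixed order. We also find, up to logarithmic factors, how many distinct weights force the least core to be proportional to the weights, when no prime divides almost all of them.
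\end{abstract}

\section{Introduction}

In a weighted voting game, a proposal passes when the weights of its supporters add up to at least a given quota. The {\em least core} of Maschler, Peleg, and Shapley~\cite{MPS} consists of the divisions of a unit payoff that treat the worst-off winning coalition as well as possible.

Elkind et al.~\cite{EGGW} proved that the least core is hard to compute in general, and found a vector in it in pseudo polynomial time by the ellipsoid method. Pseudo polynomial time algorithms for the nucleolus are discussed in~\cite{EP,Pash}. Tanaka and Matsui~\cite{TM} replaced the separation oracle by an explicit linear program, which they call P2. It is based on shortest paths in the graph of the knapsack dynamic program and has $O(n\sumW)$ variables and constraints, where $n$ is the number of players and $\sumW$ is the total weight.

For a {\em fixed} payoff vector, finding the worst-off coalition is a knapsack problem. Following Chen et al.~\cite{CLMZ}, Bringmann~\cite{Bri} and Jin~\cite{Jin} solved that problem in time nearly linear in $n+U^2$, where $U$ is the largest weight (see~\cite{Zhou} for recent subquadratic bounds). Their algorithms start from the order of the players by payoff per unit weight. This order is not available when the payoffs are variables, so they do not directly give small formulations.

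In this paper, we reduce the size by using the fact that only the {\em optimal} solutions of the least core problem have to be preserved. Let $q$ be the quota, let $d\le\min\{n,U\}$ be the number of distinct weights, and put
\[
\sigma=\min\{q,\sumW-q\}/\sumW .
\]
A payoff vector is {\em symmetric} if players of equal weight receive equal payoffs. The least core always contains such a vector. The {\em size} of an LP is its number of variables and constraints, and $\tO(f)$ stands for $O(f\log^{O(1)}(2U)\log (2n))$.

\begin{theorem}\label{thm:main}
For every weighted voting game with positive integer weights, there is an LP whose optimal value is the least core value and whose optimal solutions give exactly the symmetric vectors in the least core. Its size satisfies all of the following bounds:
\begin{enumerate}[\rm (a)]
\item $\tO(U^{5/2})$, and $\tO(U^2/\sqrt{\sigma})$ if $\sigma>0$;
\item $\tO(U^2)$ for every quota, if the weights are pairwise distinct;
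\item $O(d^2U\log (2n))$ and $O(n\sumW)$.
\end{enumerate}
Its coefficients are integers of absolute value at most $2\sumW$. It is constructed deterministically with $O(n\log (2n)+U\log^2(2U))$ arithmetic operations, plus a number linear in its size.
\end{theorem}

For example, take a simple majority quota and average weight $\Theta(U)$. The size of P2 is $\Theta(U^3)$ for $n=U$ and $\Theta(U^5)$ for $n=U^2$, while ours is $\tO(U^2)$ in both cases. Unlike P2, our LP omits the non-symmetric vectors in the least core, if there are any. In Section~\ref{sec:lower} we show that shortest path formulations that read the players in a fixed order need size $\Omega(U^2)$ in the worst case, even for distinct weights and $\sigma=1/2$.

Tanaka and Matsui observed in experiments that the vector they obtained is often proportional to the weights. Kurz, Napel, and Nohn~\cite{KNN} proved exact proportionality when every weight is shared by more than $2dU^2/\sigma$ players. Our method gives a condition that needs no repeated weights.

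\begin{theorem}\label{thm:prop}
There is an absolute constant $c_0$ with the following property. Let $\sigma>0$ and $K=c_0\sqrt{U/\sigma}\,\log^3(2U)$. Suppose that $d\ge K$ and that, for every prime $p$, at least $K$ players have a weight not divisible by $p$. Then the least core is the single vector $\bs w/\sumW$, and the least core value is $1-q/\sumW$.
\end{theorem}

The threshold $K$ is best possible up to the logarithmic factor. Our one non-elementary tool is a theorem of Bringmann and Wellnitz~\cite{BW} on dense subset sums. Its use in exchange arguments for knapsack problems comes from~\cite{CLMZ}; see also~\cite{Bri,Jin}. We apply such exchanges to the edges of the polytope of winning coalitions and combine them with the optimality conditions of the least core.

\section{Notations and Definitions}

Let $N=\{1,\dots,n\}$ and let $G=[q;w_1,\dots,w_n]$ be a game with positive integers $w_i$ and $q\le\sumW$. For a vector $\bs x$ and a coalition $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$. The family of {\em winning} coalitions is ${\cal W}=\{S\mid w(S)\ge q\}$. The {\em least core value} $\varepsilon^*$ is the optimal value of
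\begin{alignat*}{2}
\mbox{P1: min. }\;&\varepsilon\\
\mbox{s.t. }\;&x(S)\ge 1-\varepsilon&\quad&(\forall S\in{\cal W}),\\
&x(N)=1,\quad \bs x\ge \bs 0,
\end{alignat*}
and the {\em least core} is the set of all $\bs x$ such that $(\varepsilon^*,\bs x)$ is feasible. We put $\tau=1-\varepsilon^*$. For $\bs x$ in the least core, a winning coalition $S$ is {\em tight} if $x(S)=\tau$.

\begin{lemma}\label{lem:dual}
Let $\bs x$ be in the least core. There is a random tight coalition that contains each player with probability exactly $\tau$. Every tight coalition $S$ satisfies $q\le w(S)<q+U$. Hence $q\le\tau\sumW<q+U$.
\end{lemma}

\begin{proof}
By the minimax theorem, some random winning coalition $S$ contains each player with probability at most $\tau$. By adding players at random we make all these probabilities equal to $\tau$. The expectation of $x(S)$ is then $\tau$, so $S$ is tight with probability one. The vector $\bs w/\sumW$ shows that $\tau>0$. Thus a tight coalition has a member with a positive payoff, and removing this member must make it losing. This bounds its weight. The last claim follows by taking expectations.
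\end{proof}

Let $a_1,\dots,a_d$ be the distinct weights. The $n_j$ players of weight $a_j$ form {\em type} $j$. Averaging over the permutations within types shows that the least core contains a symmetric vector. We identify a symmetric vector with $\bs z\in\Real^d$, where $z_j$ is the payoff of each player of type $j$.

We pass from graphs to linear programs as in~\cite{TM}. Let $\Gamma$ be an acyclic directed graph, possibly with parallel arcs, with a source $s$ and a set $T$ of terminals. Vertices that cannot be reached from $s$ are deleted. Each arc $e$ has a length $\ell(e)$ that is linear in the variables. We define
\begin{alignat*}{2}
\mbox{LP}(\Gamma)\mbox{: min. }\;&\varepsilon\\
\mbox{s.t. }\;&y(v')-y(v)\le \ell(e)&\quad&(\mbox{for each arc $e$ from $v$ to $v'$}),\\
&y(v)\ge 1-\varepsilon&&(\forall v\in T),\\
&y(s)=0,\\
&\textstyle\sum_j n_jz_j=1,\quad \bs z\ge\bs 0 .
\end{alignat*}
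A suitable $y$ exists if and only if every $s$-$T$ path has length at least $1-\varepsilon$. For the ``if'' part, let $y(v)$ be the distance from $s$ to $v$.

\section{Exchanges between Coalitions}

We use Theorem~4.2 of Bringmann and Wellnitz~\cite{BW}, specialized to sets and with its three constants replaced by the largest one, $c=1699200$.

\begin{theorem}[\cite{BW}]\label{thm:BW}
Consider $m\ge1$ distinct integers in $\{1,\dots,U\}$ with sum $\Sigma$. Suppose that $m^2\ge cU\log_2(2m)$ and that, for every integer $h\ge2$, more than $c\Sigma/m^2$ of them are not divisible by $h$. Then every integer between $cU\Sigma/m^2$ and $\Sigma-cU\Sigma/m^2$ is the sum of a subset of them.
\end{theorem}

Throughout, we set
\[
t=\lceil\sqrt{cU}\,\rceil,\qquad L=\lceil\log_2(2U)\rceil,\qquad R=6tL .
\]
For positive integers $g$ and $r$, a coalition is {\em $(g,r)$-robust} if its weights are distinct multiples of $g$ and, for every integer $h\ge2$, more than $r$ of them are not divisible by $gh$. Part~(i) of the next lemma is the divisor removal of~\cite{GM,BW}.

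We also use the following {\em block decomposition}. Among any $g$ integers, some nonempty subfamily has a sum divisible by $g$, as one sees by comparing partial sums. Hence every finite family of integers splits into blocks of at most $g$ members with sums divisible by $g$, and a remainder of fewer than $g$ members.

\begin{lemma}\label{lem:sums}
\begin{enumerate}[\rm (i)]
\item A coalition $Y$ of at least $2rL$ players with distinct weights contains, for some $g$, a $(g,r)$-robust coalition $X$ with $|X|\ge|Y|/2$.
\item Let $X$ be $(g,t)$-robust with $|X|\ge3tL$, and put $\Delta=\Delta(X)=t^2w(X)/|X|^2$. Then $gU\le\Delta\le w(X)/9$, and every multiple of $g$ in $[\Delta,w(X)-\Delta]$ is the weight of a subset of $X$.
\item If $\alpha>0$ and $w(B)\ge\alpha+gU$, then the weight of some subset of $B$ is a multiple of $g$ in $[\alpha,\alpha+gU]$.
\end{enumerate}
\end{lemma}

\begin{proof}
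(i) Start with $g=1$ and $X=Y$. While there is an $h\ge2$ such that at most $r$ weights in $X$ are not divisible by $gh$, delete those players and replace $g$ by $gh$. At least $|Y|/2$ players survive any $L$ or fewer rounds. After $L$ rounds we would have $g\ge2^L>U$, so the process stops earlier.

(ii) Put $m=|X|\le U$. The bounds on $\Delta$ follow from $w(X)\ge gm^2/2$ and $m\ge3t$. Apply Theorem~\ref{thm:BW} to the weights divided by $g$. Its hypotheses hold because $m^2\ge cUL$ and $c\Sigma/m^2\le cU/m\le t$. Finally, $g\cdot cU\Sigma/m^2\le\Delta$.

(iii) The blocks of $B$ have total weight at least $\alpha$, and each has weight at most $gU$. Collect blocks until the weight first reaches $\alpha$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Suppose that a coalition $A$ has at least $R$ distinct weights and that $w(B)\ge w(A)-U$. Then there are nonempty $A'\subseteq A$ and $B'\subseteq B$ with $w(A')=w(B')$ such that some weight occurring in $A$ does not occur in $A'$.
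\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sums}(i), $A$ contains a $(g,t)$-robust $X$ with $|X|\ge3tL$. Put $\Delta=\Delta(X)$. Then $w(B)\ge w(X)-U\ge8\Delta$. By~(iii), the weight of some $B'\subseteq B$ is a multiple of $g$ in $[\Delta,2\Delta]$. By~(ii), it is also the weight of a nonempty proper subset $A'$ of $X$.
\end{proof}

Partition $N$ into groups, each consisting of players of equal weight. The {\em profile} of a coalition is the vector of its numbers of members in the groups. The {\em winning polytope} is the convex hull of the profiles of the winning coalitions. We denote it by $P$ when the groups are the single players and by $Q$ when they are the types.

\begin{lemma}\label{lem:edge}
If $\bs k$ and $\bs k'$ are adjacent vertices of a winning polytope, then the groups $j$ with $k_j>k'_j$ have fewer than $R$ distinct weights.
\end{lemma}

\begin{proof}
Choose coalitions $S$ and $S'$ with these profiles that are nested within each group. Put $A=S\setminus S'$ and $B=S'\setminus S$, so that no group meets both $A$ and $B$. Suppose that $A$ has at least $R$ distinct weights. If $w(B)\ge w(A)-U$, take $A'$ and $B'$ from Lemma~\ref{lem:exchange}. Otherwise $w(S)>q+U$, and we let $A'$ consist of one player of $A$ and put $B'=\emptyset$.

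In both cases $(S\setminus A')\cup B'$ and $(S'\setminus B')\cup A'$ are winning. Their profiles add up to $\bs k+\bs k'$, so both lie on the edge. The first profile differs from $\bs k$. However, it agrees with $\bs k$ on a group that meets $A$ but not $A'$, and $\bs k'$ differs from $\bs k$ on that group. This is impossible for a point of the edge.
\end{proof}

\section{Formulation}\label{sec:form}

In this section, we give a formulation that is valid for every game and is small when $d$ is small. Profiles are taken with respect to the types. We write $\bs a=(a_j)$ and $\bs n=(n_j)$. Let $\bs k^0=\bs 0$ if $q\le\sumW/2$, and let $\bs k^0=\bs n$ otherwise. Put
\[
\rho=\lfloor\sigma d\rfloor+3R .
\]
A winning profile $\bs k$ is {\em near} if it differs from $\bs k^0$ in at most $\rho$ coordinates and $|\bs a\cdot(\bs k-\bs k^0)|\le\sigma\sumW+U$. We first show that the near profiles determine the symmetric optimal solutions of P1.

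\begin{lemma}\label{lem:near}
Let $\bs z\ge\bs 0$, $\bs n\cdot\bs z=1$ and $\varepsilon\le\varepsilon^*$. If $\bs z\cdot\bs k\ge1-\varepsilon$ for every near profile $\bs k$, then $\varepsilon=\varepsilon^*$ and $\bs z$ is in the least core.
\end{lemma}

\begin{proof}
The inequality $\bs z\cdot\bs k\ge1-\varepsilon$ holds for every winning profile that differs from $\bs k^0$ in at most $\rho$ coordinates. Indeed, if $\bs k^0=\bs n$, such a profile is near. If $\bs k^0=\bs 0$, it dominates a minimal winning profile, which has weight less than $q+U$ and is near.

The function $f(\bs k)=\sum_j|k_j-k_j^0|/n_j$ is affine on $Q$. Put
\[
Q'=\{\bs k\in Q\mid f(\bs k)\le\sigma d+R\}.
\]
By Lemma~\ref{lem:edge}, $f$ changes by less than $R$ along each edge of $Q$. Every vertex of $Q'$ is a vertex of $Q$ or lies on an edge of $Q$ with an endpoint in $Q'$. Hence $Q'$ is contained in the convex hull of the vertices $\bs k$ of $Q$ with $f(\bs k)\le\sigma d+2R$.

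For such a vertex, let $J=\{j\mid 0<k_j<n_j\}$. We bound $|J|$ by the pigeonhole argument of~\cite{ES}. If two different subsets of $\{a_j\mid j\in J\}$ had the same sum, we could both add to $\bs k$ and subtract from $\bs k$ the difference of their incidence vectors and stay in $Q$. Since $\bs k$ is a vertex, it follows that $2^{|J|}\le U^2+1$, and so $|J|\le2L\le R$. Each coordinate outside $J$ in which $\bs k$ differs from $\bs k^0$ contributes $1$ to $f(\bs k)$. Thus $\bs k$ differs from $\bs k^0$ in at most $\rho$ coordinates. Consequently, $\bs z\cdot\bs k\ge1-\varepsilon$ on all of $Q'$.

By Lemma~\ref{lem:dual}, we have $\tau\bs n\in Q$ and $f(\tau\bs n)\le\sigma d+Ud/\sumW$. Since $\sumW\ge\max\{U,d^2/2\}\ge d\sqrt{U/2}$, we get $f(\tau\bs n)\le\sigma d+\sqrt{2U}<\sigma d+R$. Thus $\tau=\bs z\cdot\tau\bs n\ge1-\varepsilon$, which gives $\varepsilon=\varepsilon^*$. For any winning profile $\bs k$, the point $(1-\eta)\tau\bs n+\eta\bs k$ lies in $Q'$ for small $\eta>0$. Therefore $\bs z\cdot\bs k\ge\tau$.
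\end{proof}

We represent the near profiles by paths using two standard devices: binary splitting of identical items (see~\cite{KPP}) and digit-by-digit addition with a carry.

For each type $j$, let $H_j=\lfloor\log_2(n_j+1)\rfloor$. Split the type into {\em bundles} of sizes $1,2,\dots,2^{H_j-1}$, together with further bundles given by the binary expansion of the remainder $n_j-(2^{H_j}-1)\le2^{H_j}-1$. Each size occurs at most twice. Every integer $k\in[0,n_j]$ is the size of a union of bundles: use none of the further bundles if $k<2^{H_j}$, and all of them otherwise. With $H=\max_jH_j$, the total number $b$ of bundles satisfies
\begin{equation}\label{eq:b}
H\le b\le\min\{n,\,2d\log_2(2n)\}.
\end{equation}

We define a graph in which each vertex is a pair of a layer and an integer {\em state} $\alpha$. The source has state $-q$. The layers are arranged in phases $h=0,1,\dots,H-1$.
\begin{itemize}
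\item Phase $h$ has one step for each bundle of size $2^h$. If the bundle has type $j$, a path either {\em skips} it, by an arc $\alpha\to\alpha$ of length $0$, or {\em takes} it, by an arc $\alpha\to\alpha+a_j$ of length $2^hz_j$.
\item Between consecutive phases there is one step with arcs $\alpha\to\lfloor\alpha/2\rfloor$ of length $0$.
\end{itemize}
The terminals are the vertices of the last layer with $\alpha\ge0$. By induction, a path in phase $h$ that has so far taken the coalition $S$ is in state
\begin{equation}\label{eq:state}
\lfloor(w(S)-q)/2^h\rfloor .
\end{equation}
Hence a complete path ends in $T$ exactly when its coalition wins, and its length is the payoff of that coalition.

The {\em reference path} skips all bundles if $\bs k^0=\bs 0$ and takes all bundles otherwise. Let $\Gamma_1$ be the graph obtained by keeping, in each layer, only the states within distance
\[
\omega=\min\{4Ud,\ 4U\rho,\ \sigma\sumW+U\}
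\]
of the state of the reference path. We call $\mbox{LP}(\Gamma_1)$ problem P3.

\begin{lemma}\label{lem:P3}
Problem {\rm P3} has size $O(b\omega)$ and optimal value $\varepsilon^*$. Its optimal solutions give exactly the symmetric vectors in the least core.
\end{lemma}

\begin{proof}
The size bound follows from $H\le b$. Every $s$-$T$ path gives a winning coalition, so every symmetric vector in the least core extends to a feasible solution with $\varepsilon=\varepsilon^*$. By Lemma~\ref{lem:near}, it remains to show that a path representing a near profile stays in $\Gamma_1$.

Such a path departs from the choices of the reference path on at most $\min\{d,\rho\}$ types. The bundles of one type in phases $0,\dots,h$ have total weight less than $2^{h+2}U$. By~(\ref{eq:state}), the states of the two paths differ by at most $4U\min\{d,\rho\}$. Moreover, the bundles on which the paths disagree have total weight at most $\sigma\sumW+U$, so the states differ by at most this number as well.
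\end{proof}

\section{Games with Many Distinct Weights}\label{sec:dense}

For $\sigma>0$, put $M=\lceil R/\sqrt\sigma\,\rceil$, so that $M\ge R$ and $\sigma M^2\ge36t^2$. We call the game {\em dense} if $\sigma>0$ and $d\ge28ML^2$. We show that, for a dense game, it suffices to record weights modulo a small integer. The resulting LP is a form of Gomory's group relaxation~\cite{Gom}. The work lies in proving that this relaxation is exact on the least core, with a modulus that depends only on the game.

\subsection{Structure of the least core}

Let the game be dense. A {\em dyadic class} is an interval $[V,2V)$ in which $V$ is a power of two. At most $L$ classes contain weights, so one of them, say $[V^*,2V^*)$, contains at least $d/L$ distinct weights. By Lemma~\ref{lem:sums}(i), there is a $(g,7M)$-robust coalition $X^*$ with weights in this class and $|X^*|\ge d/(2L)\ge14M$. We fix $X^*$ and $g$. Since $g|X^*|\le U$, we have
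\begin{equation}\label{eq:g}
g\le 2UL/d\le U/(14M).
\end{equation}

Let $\bs x$ be any vector in the least core, symmetric or not. Sort the players by nondecreasing $x_i/w_i$. Let $C$ be the shortest winning initial segment, and let $\lambda\ge0$ be the ratio of its last player. Put $u_i=x_i-\lambda w_i$. Let $N_+$, $N_0$ and $N_-$ be the sets of players with $u_i>0$, $u_i=0$ and $u_i<0$, respectively. We have three facts.
\begin{enumerate}[(F1)]
\item We have $u_i\le0$ on $C$ and $u_i\ge0$ outside $C$. Every tight $S$ satisfies $|w(S)-w(C)|<U$.
\item A tight coalition minimizes $u$ among all coalitions of the same weight.
\item Some random tight coalition contains each player with a probability between $\sigma/2$ and $1-\sigma/2$.
\end{enumerate}
Fact (F2) is immediate. The other two follow from Lemma~\ref{lem:dual}, using $q\le w(C)<q+U$ and $\sigma\sumW\ge\sigma d^2/2\ge2U$.

\begin{lemma}\label{lem:few}
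Each of $N_+$ and $N_-$ has fewer than $3M$ distinct weights in any dyadic class.
\end{lemma}

\begin{proof}
We use only (F1)--(F3). These are preserved when $C$ and all tight coalitions are replaced by their complements and $\bs u$ by $-\bs u$. Thus it suffices to treat $N_+$.

Let $S$ be tight. By (F1),
\begin{equation}\label{eq:CS}
w(C\setminus S)\ge w(S\setminus C)-U\ge w(S\cap N_+)-U .
\end{equation}
Hence $S\cap N_+$ has fewer than $R$ distinct weights. Otherwise Lemma~\ref{lem:exchange} would let us replace a nonempty part of $S\cap N_+$ by a part of $C\setminus S$ of the same weight, contrary to (F2).

Suppose that $3M$ players of $N_+$ have distinct weights in $[V,2V)$. Let $Y$ consist of $2M$ of them with the smallest ratios $u_i/w_i$, and let $Z$ consist of the others. Let $\kappa>0$ be the smallest ratio in $Z$. By (F3), there is a tight $S$ with
\[
w(S\cap Z)\ge\sigma MV/2\ge18t^2V/M .
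\]
By the preceding paragraph, $|Y\setminus S|\ge2M-R\ge M$. So $Y\setminus S$ contains, for some $g'$, a $(g',t)$-robust $X$ with $|X|\ge M/2\ge3tL$. Its parameter satisfies $g'U\le\Delta=\Delta(X)\le4t^2V/M$. Thus $w(S\cap Z)\ge4\Delta$, and $w(C\setminus S)\ge3\Delta$ by~(\ref{eq:CS}).

Lemma~\ref{lem:sums}(iii) gives $Z'\subseteq S\cap Z$ and $B'\subseteq C\setminus S$ whose weights are multiples of $g'$ in $[3\Delta,4\Delta]$ and $[\Delta,2\Delta]$, respectively. Lemma~\ref{lem:sums}(ii) gives $X'\subseteq X$ with $w(X')=w(Z')-w(B')$. The coalition $(S\setminus Z')\cup B'\cup X'$ has the same weight as $S$, and the change in $u$ is
\[
u(B')+u(X')-u(Z')\le\kappa\,(w(X')-w(Z'))<0 .
\]
This contradicts (F2).
\end{proof}

For an integer $\alpha$, let $\hat q(\alpha)$ be the least integer that is at least $q$ and congruent to $\alpha$ modulo $g$. For every coalition $S$, winning or not, define
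\[
\Phi(S)=x(S)-\lambda w(S)+\lambda\,\hat q(w(S))=u(S)+\lambda\,\hat q(w(S)).
\]
The following inequality holds for any $\bs x$ and any $\lambda\ge0$:
\begin{equation}\label{eq:sound}
\Phi(S)\le x(S)\qquad(\forall S\in{\cal W}).
\end{equation}

\begin{lemma}\label{lem:group}
For $\bs x$ in the least core of a dense game and $\lambda$ chosen as above, $\Phi(S)\ge\tau$ for every $S\subseteq N$.
\end{lemma}

\begin{proof}
Put $X=X^*\cap N_0$. By Lemma~\ref{lem:few}, $X$ misses fewer than $6M$ players of $X^*$. Hence $X$ is $(g,t)$-robust and $|X|\ge8M$. Write $\Sigma=w(X)$ and $\Delta=\Delta(X)$. Then $\Sigma\ge8MV^*$ and $\Delta\le t^2\Sigma/(64M^2)\le\sigma\Sigma/6$.

We first find a tight coalition that splits $X$ into two heavy parts. Put $\phi(S)=w(S\cap X)$. The tight coalitions are the vertices of a face of $P$, and the graph of this face is connected. By Lemma~\ref{lem:edge}, $\phi$ changes by at most $2V^*R\le\Sigma/4$ along an edge. By Lemma~\ref{lem:dual}, $\tau\Sigma$ is an average of values of $\phi$ at tight coalitions. So there are tight $S_1$ and $S_2$, equal or adjacent, with
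\[
\phi(S_1)\le\tau\Sigma\le\phi(S_2)\le\phi(S_1)+\Sigma/4 .
\]
Let $S_0=S_2$ if $\tau\le1/2$, and let $S_0=S_1$ otherwise. Since $\min\{\tau,1-\tau,1/4\}\ge\sigma/2$, we obtain
\begin{equation}\label{eq:flex}
3\Delta\le\phi(S_0)\le\Sigma-3\Delta .
\end{equation}

Next, we prove the claim when the symmetric difference $S\triangle S_0$ has at most $g$ players. Players of $X$ do not affect $\Phi$, so we may assume that $S\cap X=S_0\cap X$. The number $\delta=\hat q(w(S))-w(S)$ is a multiple of $g$. Both $\hat q(w(S))$ and $w(S_0)$ lie in $[q,q+U)$, so $|\delta|\le U+gU\le2\Delta$. By~(\ref{eq:flex}) and Lemma~\ref{lem:sums}(ii), we can replace $S\cap X$ by a subset of $X$ of weight $\phi(S_0)+\delta$. The new coalition has weight $\hat q(w(S))\ge q$ and payoff $\Phi(S)$. Therefore $\Phi(S)\ge\tau$. Together with~(\ref{eq:sound}), this also gives $\Phi(S_0)=\tau$.

Finally, let $S$ be arbitrary. Assign $w_i$ to each $i\in S\setminus S_0$ and $-w_i$ to each $i\in S_0\setminus S$. Decompose $S\triangle S_0$ accordingly into blocks $D_1,\dots,D_r$ and a remainder $D_0$. Switching a block does not change the weight modulo $g$. Hence
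\[
\Phi(S)-\Phi(S_0)=\sum_{i=0}^r\bigl(\Phi(S_0\triangle D_i)-\Phi(S_0)\bigr)\ge0 .\qedhere
\]
\end{proof}

\subsection{Formulation for dense games}

We define a graph $\Gamma_2$ whose states are the residues modulo $g$. The source has state $0$, and there is one step for each bundle. A bundle of type $j$ and size $2^h$ is skipped by an arc $\alpha\to\alpha$ of length $0$, or taken by an arc $\alpha\to\alpha+2^ha_j$ of length $2^h(z_j-\lambda a_j)$. From each state $\alpha$ of the last layer, an arc of length $\lambda\hat q(\alpha)$ leads to a single terminal. Problem P4 is $\mbox{LP}(\Gamma_2)$ with the additional variable $\lambda\ge0$. It has size $O(bg)$.

The $s$-$T$ path lengths in $\Gamma_2$ are exactly the values $\Phi(S)$ for the symmetric vector $\bs z$. By~(\ref{eq:sound}), every feasible solution of P4 gives a feasible solution of P1 with the same $\varepsilon$. By Lemma~\ref{lem:group}, every symmetric vector in the least core extends to a feasible solution of P4 with $\varepsilon=\varepsilon^*$. Thus P4 has optimal value $\varepsilon^*$, and its optimal solutions give exactly the symmetric vectors in the least core.

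\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a dense game we use P4. By~(\ref{eq:b}) and~(\ref{eq:g}), its size is $O(UL\log(2n))$, which gives (a) and (b). Its size is also $O(bU)$, which gives (c).

For any other game we use P3. In this case $\sigma d^2=O(UL^6)$, and so $\rho=O(\sqrt U L^3)$. The size is $O(b\omega)=\tO(dU^{3/2})$. This gives (a), because $d\le U$, and $d=O(L^3\sqrt{U/\sigma})$ if $\sigma>0$. If the weights are distinct, then $b=n=d$ and $b\omega\le\sigma d^2U+dU=O(U^2L^6)$, which gives (b). Part (c) follows from~(\ref{eq:b}) and $\omega\le\min\{4Ud,2\sumW\}$.

The bound on the coefficients can be read off the arc lengths. The types are found by sorting. A round of Lemma~\ref{lem:sums}(i) takes $O(UL)$ operations, by counting the multiples of each candidate divisor in a table of length $U$, and there are at most $L$ rounds. Both graphs are generated layer by layer in a number of operations linear in their size.
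\end{proof}

\subsection{Proportionality to the voting weights}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Choose $c_0$ so that $K\ge28ML^2$. Then the game is dense. Let $\bs x$ be in the least core, and keep the notation above. By~(\ref{eq:sound}) and Lemma~\ref{lem:group}, every tight $S$ minimizes $\Phi$. Hence
\[
D(S)=(S\cap N_+)\cup(N_-\setminus S)
\]
has fewer than $g$ players. Otherwise it would contain a nonempty set whose signed weight is divisible by $g$, and switching that set would decrease $\Phi$. Taking expectations in (F3) gives $|N_+\cup N_-|<2g/\sigma$. By~(\ref{eq:g}) and $\sigma M^2\ge U$, we have $g/\sigma\le M/14$. So, for every prime $p$, at least $K-2g/\sigma\ge g$ players of $N_0$ have a weight not divisible by $p$.

It follows that the weights of the subsets of $N_0$ cover $\Int/g\Int$. To see this, add players of $N_0$ one at a time. As long as the set of covered residues is not the whole group, its stabilizer is a proper subgroup, and so consists of multiples of some prime $p$ dividing $g$. An unused player whose weight is not divisible by $p$ then enlarges the set. At most $g-1$ steps are needed, so such a player is always available.

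Adding a suitable subset of $N_0$ to $N_-$ thus gives a coalition of weight congruent to $q$. By Lemma~\ref{lem:group}, $\tau\le u(N_-)+\lambda q$. Every tight $S$ satisfies $\tau\ge u(S)+\lambda q$, and therefore $D(S)=\emptyset$. By (F3), $N_+=N_-=\emptyset$. Hence $\bs x=\lambda\bs w$, $\lambda=1/\sumW$ and $\tau=q/\sumW$.
\end{proof}

The order $\sqrt{U/\sigma}$ of the threshold cannot be lowered. Take the weights $U-d+1,\dots,U$, where $k=\lfloor U/d\rfloor$ satisfies $2\le k\le d/2$, and the quota $q=(k-1)U+1$. A coalition wins if and only if it has at least $k$ players. In particular $q\le\sumW/2$, so $\sigma\ge(k-1)/d\ge U/(3d^2)$, that is, $d\ge\sqrt{U/(3\sigma)}$. For each prime $p$, at least $\lfloor d/2\rfloor$ weights are not divisible by $p$. Equal division shows that $\tau\ge k/d$, while $\bs w/\sumW$ pays the $k$ lightest players less than $k/d$. So $\bs w/\sumW$ is not in the least core.

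\section{Lower Bound for Layered Formulations}\label{sec:lower}

Consider a game with distinct weights, so that $\bs z=\bs x$. A {\em layered formulation} is a problem $\mbox{LP}(\Gamma)$ with the following properties.
\begin{itemize}
\item The graph has layers $0,\dots,n$, with $s$ in layer $0$ and $T$ in layer $n$. Every arc goes from some layer $i-1$ to layer $i$.
\item For some fixed order of the players, each arc into layer $i$ either takes the $i$th player and has that player's payoff as its length, or skips the player and has length $0$.
\item Every $s$-$T$ path takes a winning coalition. The optimal value is $\varepsilon^*$, and every optimal solution gives a vector in the least core.
\end{itemize}
For distinct weights, the graph of~\cite{TM} and the graph $\Gamma_1$ both give layered formulations.

\begin{theorem}\label{thm:lower}
For infinitely many $U$, there is a game with distinct weights and $\sigma=1/2$ for which every layered formulation has $\Omega(U^2)$ variables.
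\end{theorem}

\begin{proof}
Let $m$ be large and even. Name the players by the $2m+2$ odd integers $e$ with $|e|\le2m+1$. Player $e$ has weight $m(m+2)+e$, and $q=\sumW/2=m(m+1)(m+2)$. Thus $U=\Theta(m^2)$. The $m$ heaviest players form a coalition $A=\{3,5,\dots,2m+1\}$ of weight $q$, and its complement $B$ also has weight $q$. Hence $\tau\le1/2$, and $\bs w/\sumW$ attains this value. As $q$ is even and all weights are odd, a coalition of weight $q$ has an even number of members. It therefore has at most $m$ or at least $m+2$ members, and must be $A$ or $B$.

Call $S$ {\em essential} if $w(S)=q+1$ and both $S$ and its complement meet both $A$ and $B$. We claim that every essential $S$ is taken by some $s$-$T$ path. Choose $\bs u$ that is negative on $S$, positive outside $S$, and satisfies $u(A)=u(B)=0$. Then $S$ is the unique minimizer of $u$, and after scaling we have $u(S)<-1\le u(S')$ for all $S'\ne S$. The vector $\bs x=(\bs w+\bs u)/\sumW$ is nonnegative and sums to $1$. It pays less than $1/2$ to $S$ and at least $1/2$ to every other winning coalition. If no path took $S$, it would give an optimal solution outside the least core. This proves the claim.

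Let $\gamma>0$ be a small absolute constant, let $i\le\gamma m$, and let $F$ be the set of the first $i$ players in the order of the formulation. We show that every $I\subseteq F$ extends to an essential $S_I$ such that $S_I\cap F=I$ and $S_I\setminus F$ meets both $A$ and $B$. Each odd integer of absolute value at most $2m+1$ is the sum of $\Omega(m^2)$ triples of distinct players, and each player lies in $O(m)$ of these triples. So we can greedily choose disjoint triples outside $F$, one with sum $-e$ for each $e\in I$ and one more with sum $1$. Add them to $I$. Then add unused pairs $\{e,-e\}$ outside $F$, with $e\ge3$, until the coalition has $m+1$ members. This requires $m/2-2|I|-1\ge1$ pairs, and at least $m-4i-3$ are available, so one is left over. The resulting $S_I$ has the required properties.

Now let $I,I'\subseteq F$ with $w(I)<w(I')$. Paths that take $S_I$ and $S_{I'}$ cannot meet in layer $i$. Otherwise some $s$-$T$ path would take $I\cup(S_{I'}\setminus F)$, which has weight at most $q$ and is neither $A$ nor $B$, and hence loses.

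The $k$-element subsets of $F$ have at least $k(i-k)+1$ distinct weights, as one sees by moving from the lightest subset to the heaviest, one element and one position at a time. Subsets of different cardinalities have different weights, because $i(2m+1)<m(m+2)/2$. Thus layer $i$ has at least $\sum_{k=0}^i(k(i-k)+1)\ge i^3/6$ vertices. Summing over $i\le\gamma m$ gives $\Omega(m^4)=\Omega(U^2)$.
\end{proof}

\section{Vector Weighted Voting Games}

The logarithmic dependence on $n$ carries over to the intersection or the union of $k$ weighted voting games on $N$ with all weights at most $U$. For these games the formulation of~\cite{TM} has size $O(n^{k+1}U^k)$ for fixed $k$.

Let a type be a maximal set of players with the same weight vector, so that there are $d\le U^k$ types. We use the graph of Section~\ref{sec:form} with states in $\Int^k$, operate on each coordinate separately, and keep all reachable states. Formula~(\ref{eq:state}) holds in each coordinate. Hence the final state of a path shows in which of the $k$ games its coalition wins, and this determines $T$. As in Lemma~\ref{lem:P3}, each coordinate of a state exceeds that of the path skipping all bundles by an integer in $[0,4dU]$. All winning profiles are represented by paths. We thus obtain the least core value, and the vectors in the least core that are constant on types, from an LP of size $O(d(4dU+1)^k\log(2n))$.

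\section{Conclusion}

We showed that the least core value and the symmetric vectors in the least core are given by an LP of size $\tO(U^{5/2})$. The size is $\tO(U^2)$ when the relative quota is bounded away from $0$ and $1$ or the weights are distinct. Theorem~\ref{thm:lower} matches the exponent $2$ for layered formulations; it is not a lower bound for arbitrary linear programs. We do not know whether size $\tO(U^2)$ can be reached when the relative quota is close to $0$ or $1$ and weights are repeated many times.

The constant in Theorem~\ref{thm:BW} is large, so Theorem~\ref{thm:main}(a), (b) and Theorem~\ref{thm:prop} are asymptotic results. The bounds in Theorem~\ref{thm:main}(c) do not involve this constant. We have not tested the formulations computationally.

\end{document}
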